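# A short proof of the complexity bound for the non-Euclidean restricted memory level method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ben-Tal and Nemirovski on the oracle complexity of their Non-Euclidean Restricted Memory Level (NERML) method for minimizing a Lipschitz continuous convex function over a convex compact set. The features of the proof are (a) a single count, in which every oracle call of a phase is charged the same amount of Bregman distance, so that no rounding term arises; (b) validity for all admissible prox-centers and localizers, with the original per-phase constant when the call at the prox-center is counted, and half of it otherwise. We also obtain the constants of the simplex and spectahedron setups from one application of the Cauchy–Schwarz inequality, in place of contour integration. Finally, we correct the explicit constant printed in the original proof of the overall bound.

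## 1 Introduction

Level methods solve the problem

$$f_*=\min_x\{f(x):x\in X\},\tag{1}$$

where $X$ is convex and compact and $f$ is convex and Lipschitz continuous, by projecting onto outer approximations of level sets of $f$. They were introduced by Lemaréchal, Nemirovskii and Nesterov [10], and Kiwiel [8] showed how to keep their memory bounded. The NERML method of Ben-Tal and Nemirovski [1] replaces Euclidean projections with those generated by a strongly convex function $\omega$, which can be fitted to the geometry of $X$.

Let $L$ be the Lipschitz constant of $f$ and $\kappa$ the modulus of strong convexity of $\omega$, both taken w.r.t. the same norm. Let $\Omega$ be the largest Bregman distance of $\omega$ between points of $X$, and let $\theta,\lambda\in(0,1)$ be the parameters of the method. We reprove the following results of [1].

**A.** (The main theorem, [1, Theorem 2.1].) A phase started with optimality gap $\epsilon_s>0$ makes at most $\frac{4\Omega L^2}{\theta^2(1-\lambda)^2\kappa\epsilon_s^2}$ oracle calls, and a gap $\le\epsilon$ is reached at the cost of at most $c(\theta,\lambda)\frac{\Omega L^2}{\kappa\epsilon^2}$ calls.

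**B.** For subsets of the unit Euclidean ball one can ensure $\Omega/\kappa\le2$. For subsets of the simplex and of the spectahedron, with the $\ell_1$ and the trace norm respectively, one can ensure $\Omega/\kappa=O(\ln n)$, $n\ge 2$.

The mechanism behind A is not ours. It goes back to [10, 8, 1] and recurs in later work on related methods [5, 9, 4]: within a phase the steps are long, long steps drive the prox-function up, and every phase shrinks the gap by a fixed factor. What we simplify is the way these facts are turned into a count.

In [1], one bounds the number of steps which do not end the phase, and adds 1. A second argument, which introduces the radius of $X$ and compares it with both the initial gap and $\Omega$, then removes the added 1. In the accelerated variants, such a term is either retained [4] or paid for by a separate bound on the number of phases [9]. Our proof rests on two observations.

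- The step which ends a phase obeys the same lower bound as all the others. Thus, if only the points generated within the phase are counted, the second argument is not needed at all, and the constant 4 drops to 2.
- If the call at the prox-center is counted too, it can be charged to the initialization of the method, which is just one more long step.

The per-phase bound then becomes one chain of inequalities, (12) below. The resulting proof of A is the shortest one known to us.

The longest part of the argument for A and B in [1] concerns the spectahedron. There the Hessian of the matrix entropy is computed by residues, and a symmetric matrix is then split into matrices of rank at most two. We use neither second derivatives of matrix functions nor such a splitting, and we get twice the modulus $\kappa$ obtained in [1]. The inequality in question is a form of the known quantum Pinsker inequality [6]; see [2] for another proof. Our argument is a matrix version of the classical one, usually credited to Kemperman [7], which combines a scalar estimate with the Cauchy–Schwarz inequality. The closest work is that of Schmitt [13], who carries out these two steps for matrices by means of tracial joint spectral measures. We use instead the squared inner products of two eigenbases, familiar from Klein's inequality and from [12].

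Section 2 describes the method and states A and B precisely. Section 3 contains two examples concerning the constants. The lower complexity bounds quoted in [1] and the extensions in [1, Section 4] are not considered here.

**Notation.**

- $\langle\cdot,\cdot\rangle$ is the inner product of the underlying finite-dimensional Euclidean space. On the space $\mathbf S^n$ of symmetric $n\times n$ matrices it is $\mathrm{Tr}(xy)$.
- For $x\in\mathbf S^n$, $|x|_1$ is the sum of the absolute values of the eigenvalues of $x$.
- $\Delta_n^+=\{x\in\mathbf R^n:x\ge0,\ \sum_ix_i\le1\}$ and $\Sigma_n^+=\{x\in\mathbf S^n:x\succeq0,\ \mathrm{Tr}(x)\le1\}$.

The proofs of the theorem and the proposition are in the Appendix.

## 2 The basic NERML algorithm

### 2.1 The algorithm

**The purpose.** We consider (1) under the assumptions of [1]:

(P.1) $X$ is nonempty, convex and compact.

(P.2) $f$ is convex on $X$ and Lipschitz continuous, with constant $L$, w.r.t. a norm $\|\cdot\|$.

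(P.3) Given $x\in X$, an oracle returns $f(x)$ and a subgradient $f'(x)$ such that

$$|\langle f'(x),y-x\rangle|\le L\|y-x\|\quad\forall y\in X.\tag{2}$$

By (P.2), inequality (2) is automatic at relative interior points of $X$. It persists for limits of subgradients at such points, and these are the only other subgradients admitted in [1].

**The setup** is a continuously differentiable function $\omega$ on $X$ whose Bregman distance satisfies, for some $\kappa>0$,

$$D(y,x)\equiv\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle\ge\frac\kappa2\|y-x\|^2\quad\forall x,y\in X.\tag{3}$$

We put $\Omega=\max_{x,y\in X}D(y,x)$.

**The method** has parameters $\theta,\lambda\in(0,1)$ and runs in phases $s=1,2,\dots$

*Initialization.* Pick $c_1\in X$ and call the oracle there. Let $z$ minimize $\langle f'(c_1),\cdot\rangle$ over $X$, and put

$$f^1=f(c_1),\qquad f_1=f(c_1)+\langle f'(c_1),z-c_1\rangle.\tag{4}$$

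*Start of phase $s$.* We have an arbitrary *prox-center* $c_s\in X$ at which the oracle has been called, the least value $f^s$ of $f$ found so far ($f(c_s)$ included), and a lower bound $f_s$ on $f_*$. The *gap* and the *level* are

$$\epsilon_s=f^s-f_s,\qquad \ell_s=f_s+\lambda\epsilon_s.$$

The phase is executed only if $\epsilon_s>0$. Put $x_0=c_s$ and $\tilde f_0=f_s$. Let the *localizer* $X_0$ be any convex compact subset of $X$ containing $c_s$ and $\{x\in X:f(x)\le\ell_s\}$, for instance $X$ itself.

*Step $t=1,2,\dots$ of phase $s$.* Let $g_{t-1}(x)=f(x_{t-1})+\langle f'(x_{t-1}),x-x_{t-1}\rangle$.

1. Compute $\tilde f_t=\max\big[\tilde f_{t-1},\min[\ell_s,\min_{X_{t-1}}g_{t-1}]\big]$. End the phase if
$$\tilde f_t\ge\ell_s-\theta(\ell_s-f_s).\tag{5}$$

2. Otherwise let $x_t$ minimize $D(\cdot,c_s)$ over $Y_t=\{x\in X_{t-1}:g_{t-1}(x)\le\ell_s\}$, and call the oracle at $x_t$. End the phase if
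$$f(x_t)\le\ell_s+\theta(f^s-\ell_s).\tag{6}$$

3. Otherwise choose any convex compact set $X_t$ with
$$Y_t\subseteq X_t\subseteq\{x\in X:\langle\nabla\omega(x_t)-\nabla\omega(c_s),x-x_t\rangle\ge0\}.\tag{7}$$

When the phase ends at step $t$, put $f_{s+1}=\tilde f_t$.

These rules are well defined. If (5) fails, then $\min_{X_{t-1}}g_{t-1}<\ell_s$, so $Y_t\neq\emptyset$. The optimality condition for $x_t$ places $Y_t$ inside the rightmost set in (7).

Since $g_{t-1}\le f$, every localizer of the phase contains $\{x\in X:f(x)\le\ell_s\}$. Hence either $f_*>\ell_s$ or $X_{t-1}$ contains a minimizer of $f$, and in both cases $\tilde f_t\le f_*$. It follows that $f^s$ is nonincreasing, $f_s$ is nondecreasing, and the best point known at the start of phase $s$ solves (1) within accuracy $\epsilon_s$.

### 2.2 Convergence analysis

Let $N_s$ be the number of oracle calls of phase $s$. We include in it one call at $c_s$, whether or not this point is new.

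**Theorem 2.1** *Assume* (P.1)–(P.3) *and* (3). *For all choices of prox-centers and localizers allowed above, the following holds.*

(i) *Every phase with $\epsilon_s>0$ ends, and*

$$N_s\le\frac{4\Omega L^2}{\theta^2(1-\lambda)^2\kappa\epsilon_s^2}.\tag{8}$$

*If the call at $c_s$ is not counted, 4 may be replaced with 2.*

(ii) *For every $\epsilon>0$ the method arrives at a phase with $\epsilon_s\le\epsilon$. The phases preceding the first such phase make in total at most*

$$N(\epsilon)=c(\theta,\lambda)\frac{\Omega L^2}{\kappa\epsilon^2}\tag{9}$$

*oracle calls, where $c$ is the continuous function on $(0,1)^2$ given by*

$$c(\theta,\lambda)=\frac4{\theta^2(1-\lambda)^2(1-\gamma^2)},\qquad\gamma=1-(1-\theta)\min[\lambda,1-\lambda].$$

### 2.3 The case of standard setups

Fix $\delta\in(0,1)$ and put $\sigma=\delta/n$. The three standard setups of [1] are:

1. *Ball:* $X$ lies in the unit Euclidean ball, $\|\cdot\|=\|\cdot\|_2$, and $\omega(x)=\frac12\|x\|_2^2$.
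2. *Simplex:* $X\subseteq\Delta_n^+$, $\|\cdot\|=\|\cdot\|_1$, and $\omega(x)=\sum_i(x_i+\sigma)\ln(x_i+\sigma)$.
3. *Spectahedron:* $X\subseteq\Sigma_n^+$, $\|\cdot\|=|\cdot|_1$, and $\omega(x)=\mathrm{Tr}\big((x+\sigma I)\ln(x+\sigma I)\big)$.

**Proposition 2.1** *For the ball setup,* (3) *holds with $\kappa=1$, and $\Omega\le2$. For the simplex and the spectahedron setups,* (3) *holds with $\kappa=(1+\delta)^{-1}$, and*

$$\Omega\le(1+\delta)\left[1+\ln\frac{n(1+\delta)}\delta\right].$$

Thus, for fixed $\theta,\lambda,\delta$ and $n\ge2$, the bound (9) is $O(L^2/\epsilon^2)$ in the first case and $O(L^2\ln n/\epsilon^2)$ in the other two.

## 3 Sharpness issues

In both examples below, $\|\cdot\|=\|\cdot\|_2$, $\omega=\frac12\|\cdot\|_2^2$, $\kappa=L=1$ and $X_0=X$.

**The constants in (i).** Let $X=[0,1]$, $f(x)=1-x$ and $c_1=0$. Then $\Omega=\frac12$ and $\epsilon_1=1$. The first phase calls the oracle at $0$ and at $1-\lambda$, so $N_1=2$. The right hand side of (8) tends to 2 as $\theta\to1$ and $\lambda\to0$. Hence neither of the constants 4 and 2 in (i) can be replaced with a smaller absolute constant.

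**The constant in (ii).** The statement of [1, Theorem 2.1] asks only for a continuous function $c(\theta,\lambda)$. Its proof gives a formula like ours, with

$$\gamma'=\max[1-\theta\lambda,\ 1-(1-\theta)(1-\lambda)]$$

in the role of $\gamma$. The term $1-\theta\lambda$ is a slip for $q\equiv1-(1-\theta)\lambda$. When $\theta\le\frac12$ or $\lambda\ge\frac12$, we have $\gamma\le\gamma'$, so Theorem 2.1 implies the printed bound as well. For general parameters the printed bound is false, as we now show.

Let $X=[-1,1]^2$ and $f(u,v)=\max[|u|,v]$, and let all prox-centers be at the origin. Suppose the oracle returns the subgradient $(0,1)$ at the origin, and the subgradient $(\min[1,q|v|/(1-\lambda)],0)$ at $(0,v)$ for $-1<v<0$. Then $\epsilon_1=1$, $f^s=0$ and $\ell_s=-(1-\lambda)\epsilon_s$, and the right hand side of (5) is $-q\epsilon_s$.

In phase $s$, the first step produces $x_1=(0,\ell_s)$ and $X_1=\{(u,v)\in X:v\le\ell_s\}$, and passes neither test. Since $f'(x_1)=(q\epsilon_s,0)$, the second step gives $\tilde f_2=-q\epsilon_s$ and ends the phase. Thus $\epsilon_{s+1}=q\epsilon_s$, and every phase makes a call besides the one at its center.

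For $\theta=1-\lambda$ and $\lambda\to0$, reaching the gap $\frac12$ therefore takes at least $(1-o(1))\lambda^{-2}\ln2$ calls. The formula with $\gamma'$ would give $O(\lambda^{-1})$.

## References

1. Ben-Tal, A., Nemirovski, A.: Non-euclidean restricted memory level method for large-scale convex optimization. Mathematical Programming **102**, 407–456 (2005)
2. Carlen, E.A.: A remainder term for Hölder's inequality for matrices and quantum entropy inequalities. arXiv:1605.04581 (2016)
3. Chen, G., Teboulle, M.: Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM Journal on Optimization **3**, 538–543 (1993)
4. Chen, Y., Lan, G., Ouyang, Y., Zhang, W.: Fast bundle-level type methods for unconstrained and ball-constrained convex optimization. arXiv:1412.2128 (2014)
5. Cox, B., Juditsky, A., Nemirovski, A.: Dual subgradient algorithms for large-scale nonsmooth learning problems. arXiv:1302.2349 (2013)
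6. Hiai, F., Ohya, M., Tsukada, M.: Sufficiency, KMS condition and relative entropy in von Neumann algebras. Pacific Journal of Mathematics **96**, 99–109 (1981)
7. Kemperman, J.H.B.: On the optimum rate of transmitting information. Annals of Mathematical Statistics **40**, 2156–2177 (1969)
8. Kiwiel, K.C.: Proximal level bundle methods for convex nondifferentiable optimization, saddle-point problems and variational inequalities. Mathematical Programming **69**, 89–109 (1995)
9. Lan, G.: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. arXiv:1309.5547 (2013)
10. Lemaréchal, C., Nemirovskii, A., Nesterov, Yu.: New variants of bundle methods. Mathematical Programming **69**, 111–147 (1995)
11. Lu, H.: "Relative-continuity" for non-Lipschitz non-smooth convex optimization using stochastic (or deterministic) mirror descent. arXiv:1710.04718 (2017)
12. Nussbaum, M., Szkoła, A.: The Chernoff lower bound for symmetric quantum hypothesis testing. Annals of Statistics **37**, 1040–1057 (2009)
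13. Schmitt, L.: Relative entropy representations via tracial joint spectral measures. arXiv:2609.12547 (2026)

## 4 Appendix: Proofs

### 4.1 Proof of Theorem 2.1

(i): Put $\eta=\theta(f^s-\ell_s)=\theta(1-\lambda)\epsilon_s$. By (2) and (3), for $x,y\in X$,

$$\langle f'(x),x-y\rangle\ge\eta\quad\Rightarrow\quad D(y,x)\ge\mu\equiv\frac{\kappa\eta^2}{2L^2}.\tag{10}$$

Let $x_1,\dots,x_m$, $m\ge0$, be the points generated up to any moment of the phase. The premise of (10) holds for $m+1$ pairs $(x,y)$:

- for $(c_1,z)$, because $\langle f'(c_1),c_1-z\rangle=\epsilon_1\ge\eta$ by (4);
- for $(x_{t-1},x_t)$, $1\le t\le m$, because $g_{t-1}(x_t)\le\ell_s$ while $g_{t-1}(x_{t-1})=f(x_{t-1})\ge\ell_s+\eta$. The last inequality comes from $f(c_s)\ge f^s$ when $t=1$, and from the failure of (6) at $x_{t-1}$ when $t>1$.

Expanding the definition of $D$ gives the three-point identity [3]:

$$D(x_t,c_s)-D(x_{t-1},c_s)-D(x_t,x_{t-1})=\langle\nabla\omega(x_{t-1})-\nabla\omega(c_s),x_t-x_{t-1}\rangle.\tag{11}$$

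Its right hand side is zero for $t=1$, and is nonnegative for $t>1$ by (7), since $x_t\in X_{t-1}$. Therefore

$$(m+1)\mu\ \le\ D(z,c_1)+\sum_{t=1}^mD(x_t,x_{t-1})\ \le\ D(z,c_1)+D(x_m,c_s)\ \le\ 2\Omega.\tag{12}$$

Hence the phase ends, and $N_s\le2\Omega/\mu$, which is (8). Omitting the pair $(c_1,z)$ gives $m\le\Omega/\mu$.

(ii): A phase ends by moving one endpoint of $[f_s,f^s]$ at least the fraction $1-\theta$ of its way to $\ell_s$; see (5) and (6). The two distances to $\ell_s$ are $\lambda\epsilon_s$ and $(1-\lambda)\epsilon_s$, so $\epsilon_{s+1}\le\gamma\epsilon_s$. In particular, only finitely many phases $1,\dots,S$ have $\epsilon_s>\epsilon$. By (8),

$$\epsilon^2\sum_{s=1}^SN_s\le\sum_{s=1}^S\gamma^{2(S-s)}\epsilon_s^2N_s\le\frac1{1-\gamma^2}\cdot\frac{4\Omega L^2}{\theta^2(1-\lambda)^2\kappa}.\qquad\square$$

**Remarks** (not needed for the proof).

1. The norm enters the count only through (10), a consequence of what Lu [11] calls relative continuity of $f$ w.r.t. $\omega$.
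2. Once the call at the center is counted, some use of (4) is unavoidable. With an arbitrarily poor lower bound $f_1$, the right hand side of (8) would be less than 1.
3. The call at $c_{S+1}$ belongs to phase $S+1$. If $S\ge1$, it can be included in (9) by adding 2 to $c$, since $\epsilon^2<\epsilon_1^2\le L^2\|z-c_1\|^2\le2\Omega L^2/\kappa$.
4. We follow the definition of $f^s$ in [1, Section 2.1, item B]. The updating formulas displayed there do not mention the value at a new prox-center. If that value is left out of $f^s$, only the pair $(x_0,x_1)$ can be lost, and $(c_1,z)$ takes its place. Then (8) still bounds the calls at $x_1,x_2,\dots$, and using $(c_1,z)$ once more bounds $N_s$ with 6 in place of 4. The same applies to (9).

### 4.2 Proof of Proposition 2.1

For the ball setup, $D(y,x)=\frac12\|y-x\|_2^2\le2$. The simplex setup is the restriction of the spectahedron setup to diagonal matrices, so it remains to treat the latter.

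Given $x,y\in\Sigma_n^+$, take eigenvalue decompositions

$$A\equiv y+\sigma I=\sum_i\alpha_ia_ia_i^T,\qquad B\equiv x+\sigma I=\sum_j\beta_jb_jb_j^T.$$

All $\alpha_i,\beta_j$ are at least $\sigma$, and $\sum_i\alpha_i$ and $\sum_j\beta_j$ are at most $1+\delta$. The matrix with entries $p_{ij}=a_i^Tb_j$ is orthogonal.

The gradient of $\mathrm{Tr}\,\phi(\cdot)$ is $\phi'(\cdot)$: this is immediate for polynomials, and extends to $C^1$ functions by approximation. Thus $\nabla\omega(x)=I+\ln B$, and

$$D(y,x)=\mathrm{Tr}(A\ln A-A\ln B-A+B)=\sum_{i,j}p_{ij}^2\,d(\alpha_i,\beta_j),\qquad d(\alpha,\beta)=\alpha\ln\frac\alpha\beta-\alpha+\beta.\tag{13}$$

Since $d(\alpha_i,\beta_j)\le\alpha_i\ln\frac{1+\delta}\sigma+\beta_j$, relation (13) gives the bound on $\Omega$.

To bound $D$ from below, apply Taylor's formula and then Jensen's inequality for the density $2(1-r)$ on $[0,1]$, whose mean is $\frac13$:

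$$d(\alpha_i,\beta_j)=(\alpha_i-\beta_j)^2\int_0^1\frac{(1-r)\,dr}{\beta_j+r(\alpha_i-\beta_j)}\ge\frac{(\alpha_i-\beta_j)^2}{2w_{ij}},\qquad w_{ij}=\frac{\alpha_i+2\beta_j}3.\tag{14}$$

Let $U$ be obtained from $A-B$ by replacing its nonnegative eigenvalues with $1$ and its negative ones with $-1$. Then $\mathrm{Tr}(U(A-B))=|y-x|_1$. The matrix with entries $u_{ij}=a_i^TUb_j$ is orthogonal, whence

$$\sum_{i,j}u_{ij}^2w_{ij}=\frac13\sum_i\alpha_i+\frac23\sum_j\beta_j\le1+\delta.$$

Also $a_i^T(A-B)b_j=p_{ij}(\alpha_i-\beta_j)$. We compute the trace in the orthonormal basis $\{a_ib_j^T\}$ of the space of $n\times n$ matrices, and apply the Cauchy–Schwarz inequality, (14) and (13):

$$|y-x|_1^2=\Big(\sum_{i,j}u_{ij}p_{ij}(\alpha_i-\beta_j)\Big)^2\le\Big(\sum_{i,j}u_{ij}^2w_{ij}\Big)\Big(\sum_{i,j}p_{ij}^2\frac{(\alpha_i-\beta_j)^2}{w_{ij}}\Big)\le2(1+\delta)D(y,x).$$

This is (3) with $\kappa=(1+\delta)^{-1}$. $\square$
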